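# Incompatibility of community partition properties through the empty graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a four-sentence proof of the theorem of Browet, Hendrickx and Sarlette that no quality function on weighted graphs without self-loops, with a fixed number $N>1$ of nodes, is continuous, scale invariant, rich and relatively consistent. The original proof uses a lemma to make two optimal graphs complete, and then rescales one until it dominates the other. Ours needs neither step: it deletes all the edges, and observes that a strict preference on the empty graph holds on every graph.

We then give a lemma-free proof of the companion theorem, in which $0$-locality replaces consistency. We also prove, by a single argument, the two results of the same authors showing that the properties become compatible when richness is suitably restricted.

## I. Introduction

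The axiomatic study of communities asks which requirements a partitioning method can meet together. Kleinberg [1] showed that no rule assigning a partition to every distance function on $N>1$ points meets the following three:

- *Richness:* every partition is the output for some input.
- *Scale invariance:* the output does not depend on the unit of length.
- *Consistency:* the output survives when its clusters are tightened and moved apart.

Ackerman, Ben-David and Loker [2] showed that either half of consistency already leads to a contradiction. The classical argument rescales one input until it lies entirely above or below another; see Kłopotek and Kłopotek [3] for a short version. On graphs, this requires dividing by a smallest edge weight, which may be zero. Van Laarhoven and Marchiori [4] pointed out that the obstacle is real, since connected components satisfy the graph versions of all three axioms. They proposed continuity as a further axiom for quality functions, and also introduced a relative form of consistency.

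Browet, Hendrickx and Sarlette [5, Theorem 1] then proved that continuity, scale invariance, richness and relative consistency are incompatible. This is their main result, and theirs is the only proof of it that we know. It uses continuity to return to the classical situation. A lemma, proved in an appendix by a uniform estimate over all partitions, makes all the weights of two optimal graphs positive. One graph is then rescaled to dominate the other, and consistency is applied to this pair.

That proof is already short, but both the lemma and the domination can be removed. Zero weights can be used to our advantage, because the empty graph lies below every graph, and each of its neighborhoods contains a multiple of every graph. Our proof (Section III.1) consists of these two observations. The second is a standard fact about cones; it is used for instance in [6, Remark 4.23] to show that modularity is discontinuous at the zero graphon. Our contribution is to apply it to this theorem.

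Sections III.2 and IV treat the remaining theorems of [5]. The gain is small for the impossibility based on locality. For the two possibility results, a node-by-node inequality replaces a split-and-merge argument, and a single perturbation replaces an induction. All the theorems below are due to [5]; we only simplify their proofs.

## II. Properties of quality functions

We use the setting of [5] and its numbering of the properties. Fix $V=\{1,\dots,N\}$ with $N>1$. A *graph* is a symmetric $N\times N$ matrix $W$ of nonnegative weights with zero diagonal. The *empty graph* is the matrix $0$. A *quality function* assigns a real number $f(W,\sigma)$ to each graph $W$ and each partition $\sigma$ of $V$ into communities. We write
$$\sigma\succ_W\sigma' \quad\text{when}\quad f(W,\sigma)>f(W,\sigma').$$
We denote by $\sigma^s$ the partition into $N$ singletons, and by $\sigma^g$ the partition with the single community $V$.

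**Property 1 (Continuity).** For each $\sigma$, the map $W\mapsto f(W,\sigma)$ is continuous.

**Property 2 (Scale invariance).** For all $W,\sigma,\sigma'$ and $\lambda>0$, we have $\sigma\succ_W\sigma'$ if and only if $\sigma\succ_{\lambda W}\sigma'$.

**Property 3 ($k$-locality, $k\in\{0,1\}$).** Let $\sigma'$ arise from $\sigma$ by splitting one community $C$ in two. Whether $f(W,\sigma)\ge f(W,\sigma')$ holds depends only on the weights with both endpoints in $C$ (for $k=0$), or with at least one endpoint in $C$ (for $k=1$).

**Property 4 (Richness for a set $\Sigma$ of partitions).** Each $\sigma\in\Sigma$ has a graph $W$ such that $\sigma\succ_W\sigma'$ for every other $\sigma'\in\Sigma$.

Passing from $W$ to $W'$ is a *consistent improvement* for $\sigma$ if no weight inside a community of $\sigma$ decreases and no weight between two of its communities increases.

**Property 5 (Relative consistency).** Suppose that passing from $W$ to $W'$ is a consistent improvement for $\sigma$, and that passing back from $W'$ to $W$ is one for $\sigma'$. Then $\sigma\succ_W\sigma'$ implies $\sigma\succ_{W'}\sigma'$.

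**Remark.** Call $f$ *monotone* if a consistent improvement for $\sigma$ never lowers $f(\cdot,\sigma)$. As noted in [5], this implies Property 5, since then
$$f(W',\sigma)\ge f(W,\sigma)>f(W,\sigma')\ge f(W',\sigma').$$
The impossibility results assume neither monotonicity nor invariance under relabeling of the nodes.

## III. Impossibility results

### III.1. Impossibility under relative consistency

**Theorem 1** ([5, Theorem 1]). *For any fixed $N>1$, Properties 1, 2, 4 and 5 are incompatible whenever $\Sigma$ contains $\sigma^s$ and $\sigma^g$. In particular, they are incompatible when $\Sigma$ is the set of all partitions.*

*Proof.* If $f$ has the four properties, richness gives a graph $A$ with $\sigma^s\succ_A\sigma^g$. Deleting all the edges of $A$ is a consistent improvement for $\sigma^s$, and restoring them is one for $\sigma^g$, so $\sigma^s\succ_0\sigma^g$ by relative consistency. For any graph $B$, continuity then gives $\sigma^s\succ_{\varepsilon B}\sigma^g$ for small $\varepsilon>0$, and scale invariance gives $\sigma^s\succ_B\sigma^g$. Thus $\sigma^g$ loses to $\sigma^s$ on every graph, contradicting richness. ∎

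This completes the proof of the main theorem. We add two remarks on its hypotheses.

**R1. Functions undefined on the empty graph.** Some quality functions, such as modularity, are undefined at $0$. It is also remarked in [5] that continuity is only needed at optimal graphs. Both cases are covered by exchanging two steps of the proof. We carried the preference for $\sigma^s$ over $\sigma^g$ along $A\to0\to\varepsilon B\to B$, removing $A$ before adding $\varepsilon B$. We can equally well add $\varepsilon B$ first. For small $\varepsilon>0$, Properties 1, 5 and 2 give in turn
$$\sigma^s\succ_A\sigma^g\ \Longrightarrow\ \sigma^s\succ_{A+\varepsilon B}\sigma^g\ \Longrightarrow\ \sigma^s\succ_{\varepsilon B}\sigma^g\ \Longrightarrow\ \sigma^s\succ_B\sigma^g .$$
This uses continuity only at $A$, and still needs no positivity of the weights. It proves Theorem 1 when $f$ and its properties are restricted to any class of graphs closed under sums and positive multiples. Examples are the nonempty graphs, the graphs without isolated nodes, and the connected graphs.

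**R2. All four properties must be used.** For $N\ge3$ and $\Sigma$ the set of all partitions, any three of them are compatible. Let $K^\tau$ denote the graph with weight $1$ between distinct nodes of the same community of $\tau$, and weight $0$ elsewhere.

- *Without continuity* [4]: let $f(W,\sigma)$ be $1$ if $\sigma$ is the partition of $W$ into connected components, and $0$ otherwise. This is scale invariant and monotone, and $\tau$ is strictly optimal on $K^\tau$.
- *Without scale invariance* (a constant Potts model [7]): sum $W_{ij}-\frac12$ over the pairs $i<j$ in a common community. This is continuous and monotone, and $\tau$ is strictly optimal on $K^\tau$.
- *Without richness:* take $f$ constant.
- *Without relative consistency:* choose distinct graphs $U^\sigma$ of Euclidean norm $1$, which is possible for $N\ge3$, and let $f(W,\sigma)=\langle W,U^\sigma\rangle$. This is linear in $W$, and $\tau$ is strictly optimal on $U^\tau$ by the Cauchy–Schwarz inequality.

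### III.2. Impossibility under locality

The second impossibility theorem also needs no positivity lemma. We keep the idea of [5], which is to rescale the weight of a single pair.

**Theorem 2** ([5, Theorem 2]). *For any fixed $N>1$, Properties 1, 2, 3 with $k=0$, and 4 are incompatible whenever $\Sigma$ contains a partition $\sigma$ with a two-node community $\{i,j\}$ and the partition $\sigma'$ obtained by splitting that community. In particular, they are incompatible when $\Sigma$ is the set of all partitions.*

*Proof.* If $f$ has these properties, then by locality and scale invariance the truth of $\sigma'\succ_W\sigma$ depends only on whether $W_{ij}$ vanishes. Richness gives graphs $A,B$ with $\sigma\succ_A\sigma'$ and $\sigma'\succ_B\sigma$. On the open segment from $A$ to $B$, the weight $W_{ij}$ is always zero or always positive, so $\sigma'\succ_W\sigma$ holds everywhere or nowhere on it. But by continuity it fails near $A$ and holds near $B$. ∎

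## IV. Quality functions with restricted richness

Let $R$ be a positive, strictly increasing function on the positive integers, with $R(a)/a$ nonincreasing. Then
$$h(a)=\frac{a-1}{R(a)}=\frac{a}{R(a)}-\frac1{R(a)}$$
is strictly increasing, and $h(1)=0$.

Given $W$ and $\sigma$, let $m_i$ be the size of the community of node $i$. Let $s_i^{int}$ and $s_i^{ext}$ be the total weights joining $i$ to nodes inside and outside that community. For $\alpha\ge0$, define
$$f_\alpha(W,\sigma)=\sum_{i\in V}\left(\frac{s_i^{int}}{R(m_i)}-\alpha\,h(m_i)\,s_i^{ext}\right).\tag{1}$$
This is the function $f_A$ of [5] when $\alpha=0$, and the function $f_B$ when $\alpha>0$. We have written it as a sum over nodes, as one writes the welfare of a fractional hedonic game [8], which is the case $\alpha=0$, $R(a)=a$.

**Theorem 3** ([5, Theorems 3 and 4]). *For $R$ as above and $\alpha\ge0$, the function $f_\alpha$ has Properties 1, 2 and 5. Moreover:*

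*(a) if $\alpha=0$, it is $0$-local, and rich for the partitions with at most one singleton;*

*(b) if $\alpha>0$, it is $1$-local, and rich for the partitions other than $\sigma^s$.*

*In both cases, each of these partitions is strictly optimal on some graph among all partitions of $V$.*

*Proof.* The function (1) is linear in $W$, which gives Properties 1 and 2. Its coefficients are nonnegative inside communities and nonpositive between them, so it is monotone and has Property 5. Splitting a community $C$ changes only the terms with $i\in C$. These involve only weights with an endpoint in $C$, and with both endpoints in $C$ when $\alpha=0$. This gives locality. Strict optimality, and hence richness, is proved in Appendix A. ∎

## V. Conclusion

For a continuous and scale-invariant quality function, a strict preference on the empty graph holds on every graph. Relative consistency carries any preference for $\sigma^s$ over $\sigma^g$ down to the empty graph. These two facts prove the main theorem of [5].

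The argument also explains the special role of $\sigma^s$: it is the only partition for which deleting all the edges is always a consistent improvement. By Theorem 3(b), removing it from the richness requirement is enough to make the four properties of Theorem 1 compatible.

## References

[1] J. Kleinberg, An impossibility theorem for clustering, *Advances in Neural Information Processing Systems* 15 (2002), 463–470.

[2] M. Ackerman, S. Ben-David and D. Loker, Towards property-based classification of clustering paradigms, *Advances in Neural Information Processing Systems* 23 (2010).

[3] R. Kłopotek and M. Kłopotek, On the discrepancy between Kleinberg's clustering axioms and $k$-means clustering algorithm behavior, arXiv:1702.04577.

[4] T. van Laarhoven and E. Marchiori, Axioms for graph clustering quality functions, *Journal of Machine Learning Research* 15 (2014); arXiv:1308.3383.

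[5] A. Browet, J. M. Hendrickx and A. Sarlette, Incompatibility boundaries for properties of community partitions, *IEEE Transactions on Network Science and Engineering* 5(1); arXiv:1603.00621 (2016). We follow the numbering of the arXiv version.

[6] S. Janson, T. Y. Y. Lo, C. McDiarmid, A. Skeja and F. Skerman, Graphon colourings and limits of graph partitions, arXiv:2610.38599.

[7] V. A. Traag, P. Van Dooren and Y. Nesterov, Narrow scope for resolution-limit-free community detection, *Physical Review E* 84 (2011), 016114.

[8] H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen and D. Peters, Fractional hedonic games, arXiv:1705.10116.

## Appendix A: Richness of $f_\alpha$ in Theorem 3

Fix a target partition $\tau\ne\sigma^s$, and let $S$ be the set of its singleton nodes. Let $M$ be the set of partitions that have every non-singleton community of $\tau$ as a community. As in [5], we start from the union of cliques $K=K^\tau$.

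We first show that the maximizers of $f_\alpha(K,\cdot)$ are exactly the members of $M$. Take any partition $\sigma$. Let $n_i$ be the size of the community of $i$ in $\tau$, and $a_i$ the size of its intersection with the community of $i$ in $\sigma$. Then $s_i^{int}=a_i-1$ and $a_i\le\min(m_i,n_i)$, so the term of node $i$ in (1) is at most
$$\frac{a_i-1}{R(m_i)}\le h(a_i)\le h(n_i).$$
If $n_i\ge2$, equality throughout forces first $a_i=n_i$ and then $m_i=a_i$, so the two communities of $i$ coincide. Hence $f_\alpha(K,\sigma)\le\sum_i h(n_i)$, with equality only if $\sigma\in M$. Conversely, if $\sigma\in M$, each $i\notin S$ contributes $h(n_i)$ and each $i\in S$ contributes $0=h(1)$, so equality holds.

If $|S|\le1$, then $M=\{\tau\}$. This proves (a).

For (b), choose a node $v\notin S$, and let $T$ be the graph joining $v$ to each node of $S$ with weight $1$. For $\sigma\in M$, every edge of $T$ runs between two communities, so by linearity
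$$f_\alpha(K+\varepsilon T,\sigma)=\sum_{i\in V}h(n_i)-\varepsilon\alpha\,|S|\,h(n_v)-\varepsilon\alpha\sum_{i\in S}h(m_i).$$
Only the last sum depends on $\sigma$. It is zero for $\tau$ and positive for every other member of $M$. Thus $\tau$ beats the rest of $M$ for every $\varepsilon>0$. It also beats the finitely many partitions outside $M$ at $\varepsilon=0$, and therefore for all small $\varepsilon>0$. Hence $\tau$ is strictly optimal on $K+\varepsilon T$ for such $\varepsilon$. ∎
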